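\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}
\allowdisplaybreaks

\newcommand{\Ac}{{\mathcal A}}\newcommand{\Bc}{{\mathcal B}}
\newcommand{\Cc}{{\mathcal C}}\newcommand{\Ec}{{\mathcal E}}
\newcommand{\Fc}{{\mathcal F}}\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Jc}{{\mathcal J}}\newcommand{\Oc}{{\mathcal O}}
\newcommand{\Qc}{{\mathcal Q}}\newcommand{\Rc}{{\mathcal R}}
\newcommand{\Tc}{{\mathcal T}}\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Vc}{{\mathcal V}}
\newcommand{\qsf}{{\mathsf q}}\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}\newcommand{\Ssf}{{\mathsf S}}
\newcommand{\Usf}{{\mathsf U}}
\newcommand{\Ro}{\Rsf^{\circ}}\newcommand{\EE}{\mathbb{E}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
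\newtheorem{example}{Example}

\begin{document}

\title{Information Theoretic Secure Aggregation with Few Uncoded Groupwise Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-round secure aggregation with $\Ksf$ users, at least $\Usf$ of whom survive, and a curious server that does not collude with users. The keys are mutually independent, and each is held by one group of users. Wan, Sun, Ji, Mi, and Caire found the capacity region when all $\binom{\Ksf}{\Ssf}$ groups of size $\Ssf$ hold a key. We remove this assumption. For every family of groups we decide whether secure aggregation is possible, and we determine the optimal rate of each round taken separately; the first-round rate is given by a fractional covering program. We then limit the number of keys. If $2\le\Ssf\le\min\{\Usf+1,\Ksf-\Usf\}$, removing even one key shrinks the capacity region. Yet for all $\Usf$, all $\Ssf\ge2$ and $1/\Ksf\le\varepsilon\le1/10$, the region is attained up to a factor $1+5\varepsilon$ in the first round, and with no loss in the second, by $O(\varepsilon^{-3}(\Ksf/\Ssf)^2\ln^2\frac{\Ksf}{\varepsilon\Usf})$ keys. When $\Usf/\Ksf\to\alpha\in(0,1)$, $\Ssf\to\infty$ and $\Ssf=o(\Ksf)$, we find the exact limiting tradeoff between the first-round rate and the number of keys. In this regime, for each integer $d\ge1$ and a suitable budget of $(d+o(1))(\Ksf/\Ssf)^2$ keys, the capacity region is asymptotically $\{\Rsf_1\ge(\Ksf/\Usf)^{1/d},\ \Rsf_2\ge1/\Usf\}$. If instead $\Ssf\ge3$ is fixed, the limiting first-round loss has order $d^{-1/2}$ for large $d$.
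\end{abstract}

\section{Introduction}
\subsection{Background on secure aggregation for federated learning}
In federated learning~\cite{mcmahan}, a server improves a model by adding up updates that users compute from private data. A single update can reveal much about the data behind it, so the server should see only the sum. Secure aggregation~\cite{bonawitz} achieves this by masking the updates with keys shared in advance. Since users may disconnect, a second round is used in which the remaining users help the server remove the masks.

Every key has to be set up among its holders, so the number of key groups is a cost in its own right. Under computational security, this cost has been lowered by sharing keys along a sparse random graph~\cite{bell}, with guarantees that hold with high probability over the graph. Our subject is the number of key groups under perfect security and worst-case dropouts.

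\subsection{Information theoretic secure aggregation}
Zhao and Sun~\cite{zhaosun} formulated the problem with $\Ksf$ users and at least $\Usf$ survivors. For arbitrarily correlated keys, they showed that the rates of the two rounds range over $\{\Rsf_1\ge1,\Rsf_2\ge1/\Usf\}$. LightSecAgg~\cite{lightsec} reaches the same rates with shorter keys.

Uncoded groupwise keys were introduced in~\cite{wan22}. Here the keys are independent and each belongs to $\Ssf$ users. For $\Ssf>\Ksf-\Usf$, the rates $(1,1/\Usf)$ remain achievable, with $\Ksf$ or $O(\Ksf^2)$ keys depending on $\Usf$~\cite{wan22}. The work closest to ours is that of Wan, Sun, Ji, Mi, and Caire~\cite{wan23}. They proved that for every $\Ssf\ge2$ the capacity region is $\{\Rsf_1\ge\Ro,\Rsf_2\ge1/\Usf\}$, where
\begin{align}
\Ro:=\frac{\binom{\Ksf-1}{\Ssf-1}}{\binom{\Ksf-1}{\Ssf-1}-\binom{\Ksf-1-\Usf}{\Ssf-1}}. \label{eq:Ro}
\end{align}
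Their scheme uses all $\binom{\Ksf}{\Ssf}$ keys, and their converse gives the same bound however many keys are missing.

Several neighboring models have been treated. Collusion was added in~\cite{zhangcollusion} for $\Ssf>\Ksf-\Usf$. Without dropouts, Zhao and Sun~\cite{summation} showed that feasibility for an arbitrary family of groups is a matter of hypergraph connectivity. Groupwise or pairwise keys have also been studied in decentralized~\cite{lidecentral}, hierarchical~\cite{luhier} and ring~\cite{ring} networks, and in gradient coding~\cite{you}. Recent results on the length of the keys include~\cite{yi,zhu}. We are not aware of earlier work that gives the optimal rates under dropouts for an arbitrary family of groups, or as a function of the number of groups.

\subsection{Main Contribution}
We keep the decodability and security requirements of~\cite{wan23}, and let the family of key groups vary. As in~\cite{wan23}, there is no collusion and the key lengths are unrestricted.
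\begin{itemize}
\item For every family of groups, we characterize feasibility and find the smallest rate of each round (Theorem~\ref{thm:pattern}). The two minima need not be attainable together. It follows that for $2\le\Ssf\le\min\{\Usf+1,\Ksf-\Usf\}$ the rate $\Ro$ requires all $\binom{\Ksf}{\Ssf}$ keys.
\item A small loss in the first round removes this requirement (Theorem~\ref{thm:uniform}). If the loss factor is fixed and $\Usf/\Ksf$ is bounded away from $0$ and $1$, then for large $\Ksf$ the necessary and sufficient number of keys is $\Theta((\Ksf/\Ssf)^2)$, uniformly in $\Ssf\ge2$.
\item For $\Usf/\Ksf\to\alpha\in(0,1)$ and $1\ll\Ssf\ll\Ksf$, we find the limit of the optimal first-round rate with $d(\Ksf/\Ssf)^2$ keys for every real $d>1-\alpha$. At integer $d$ we obtain the whole capacity region asymptotically (Theorem~\ref{thm:large}). For fixed $\Ssf\ge3$ and large $d$, we find the order of the limiting loss (Theorem~\ref{thm:fixed}).
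\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:model} sets up the problem and Section~\ref{sec:main} states the results. The converse proofs are in Section~\ref{sec:converse} and the schemes in Section~\ref{sec:ach}. Section~\ref{sec:conclusion} lists what remains open. Auxiliary statements are proved in the Appendices.

\subsection{Notation Convention}
System parameters are set in sans-serif, sets in calligraphic type, and matrices in bold. We write $[n]=\{1,\ldots,n\}$, and $\binom{\Ac}{u}$ for the family of $u$-subsets of $\Ac$. Two sets \emph{meet} if they intersect. A set used as a subscript of $W$, $X$ or $Y$ denotes the corresponding tuple. Entropies have base $\qsf$. We use
\begin{align}
\pi_n(b,u):=1-\binom{n-u}{b}\Big/\binom{n}{b}
\end{align}
for the probability that a uniform $b$-subset of $[n]$ meets a fixed $u$-subset. It is symmetric in $b$ and $u$. It vanishes at $u=0$ and has nonincreasing increments in $u$, so $\pi_n(b,u)/u$ is nonincreasing in $u$, and likewise for $b$. Note that $1/\Ro=\pi_{\Ksf-1}(\Ssf-1,\Usf)$.

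\section{System Model}
\label{sec:model}
Let $1\le\Usf<\Ksf$ and $2\le\Ssf\le\Ksf$. The input $W_k$ of user $k\in[\Ksf]$ is uniform on $\mathbb F_{\qsf}^{\Lsf}$, where the scheme may choose $\Lsf$. Put $\Sigma_{\Bc}:=\sum_{k\in\Bc}W_k$.

A \emph{key pattern} $\Ec$ is a family of nonempty subsets of $[\Ksf]$, called groups. The members of $\Vc\in\Ec$ know a key $Z_{\Vc}$ of any finite length. All keys and inputs are mutually independent. User $k$ holds $Z_k:=(Z_{\Vc}:\Vc\in\Ec_k)$, where $\Ec_k:=\{\Vc\in\Ec:k\in\Vc\}$.

{\it First round.} User $k$ sends a function $X_k$ of $(W_k,Z_k)$. The messages of a set $\Uc_1$ with $|\Uc_1|\ge\Usf$ arrive.

{\it Second round.} The server announces $\Uc_1$, and each $k\in\Uc_1$ replies with a function $Y_k^{\Uc_1}$ of $(W_k,Z_k)$. The replies of a set $\Uc_2\subseteq\Uc_1$ with $|\Uc_2|\ge\Usf$ arrive.

{\it Decoding.} For all such $\Uc_1$ and $\Uc_2$ we require
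\begin{align}
H\big(\Sigma_{\Uc_1}\,\big|\,X_{\Uc_1},Y^{\Uc_1}_{\Uc_2}\big)=0. \label{eq:dec}
\end{align}

{\it Security.} Late messages may still reach the server, so for all such $\Uc_1$ we require
\begin{align}
I\big(W_{[\Ksf]};X_{[\Ksf]},Y^{\Uc_1}_{\Uc_1}\,\big|\,\Sigma_{\Uc_1}\big)=0. \label{eq:sec}
\end{align}

{\it Objective.} A pair $(\Rsf_1,\Rsf_2)$ is achievable if some scheme satisfies~\eqref{eq:dec} and~\eqref{eq:sec} with $H(X_k)\le\Rsf_1\Lsf$ and $H(Y_k^{\Uc_1})\le\Rsf_2\Lsf$ for all messages. Let $\Rc^\star(\Ec)$ be the closure of the set of achievable pairs. The \emph{capacity region with $\Nsf$ keys}, $\Rc^\star_{\Nsf}$, is the union of $\Rc^\star(\Ec)$ over the patterns with at most $\Nsf$ groups, each of size at most $\Ssf$. Requiring size exactly $\Ssf$ gives the same region, because added members can ignore a key. With $\inf\emptyset=\infty$, define
\begin{align}
\rho(\Nsf)&:=\inf\{\Rsf_1:(\Rsf_1,\Rsf_2)\in\Rc^\star_{\Nsf}\text{ for some }\Rsf_2\},\\
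\bar\rho(\Nsf)&:=\inf\{\Rsf_1:(\Rsf_1,1/\Usf)\in\Rc^\star_{\Nsf}\}.
\end{align}

{\it Existing converse bound.} The following bound allows arbitrary keys, so it applies to every pattern.
\begin{thm}[\cite{zhaosun}]\label{thm:zs}
Every achievable pair has $\Rsf_1\ge1$ and $\Rsf_2\ge1/\Usf$.
\end{thm}
Consequently
\begin{align}
\{\Rsf_1\ge\bar\rho(\Nsf),\ \Rsf_2\ge1/\Usf\}\subseteq\Rc^\star_{\Nsf}\subseteq\{\Rsf_1\ge\rho(\Nsf),\ \Rsf_2\ge1/\Usf\}. \label{eq:sandwich}
\end{align}

{\it Existing capacity result.} The two sides of~\eqref{eq:sandwich} are known to agree when no key is missing.
\begin{thm}[\cite{wan23}]\label{thm:wan}
For $\Nsf=\binom{\Ksf}{\Ssf}$ we have $\rho(\Nsf)=\bar\rho(\Nsf)=\Ro$.
\end{thm}
In particular, $\Ro\le\rho(\Nsf)\le\bar\rho(\Nsf)$ for every $\Nsf$.

\section{Main Results}
\label{sec:main}
Let $\Gamma(\Ec)$ be the graph on $[\Ksf]$ in which two users are adjacent if some group contains both. Call $\Ec$ \emph{admissible} if every set of at least $\Usf$ users induces a connected subgraph. For each user $k$, define
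\begin{align}
\tau_k(\Ec):=\min\Big\{\sum_{\Vc\in\Ec_k}x_{\Vc}\ :\ x\ge0,\ \sum_{\Vc\in\Ec_k:\Vc\cap\Ac\ne\emptyset}x_{\Vc}\ge1\ \ \forall\Ac\in\tbinom{[\Ksf]\setminus\{k\}}{\Usf}\Big\}. \label{eq:LP}
\end{align}
This program is feasible for admissible $\Ec$, since each $\Ac\cup\{k\}$ is connected.

\begin{thm}[Arbitrary patterns]\label{thm:pattern}
Secure aggregation with pattern $\Ec$ is possible if and only if $\Ec$ is admissible. In that case:
\begin{itemize}
\item[(a)] Every scheme has $H(X_k)\ge\tau_k(\Ec)\Lsf$ for all $k$, and one scheme attains equality for all $k$. Thus the smallest $\Rsf_1$ in $\Rc^\star(\Ec)$ is $\max_k\tau_k(\Ec)$.
\item[(b)] The smallest $\Rsf_2$ in $\Rc^\star(\Ec)$ is $1/\Usf$.
\end{itemize}
\end{thm}

\begin{cor}\label{cor:all}
If $2\le\Ssf\le\min\{\Usf+1,\Ksf-\Usf\}$ and $\Nsf<\binom{\Ksf}{\Ssf}$, then $\rho(\Nsf)>\Ro$.
\end{cor}

Far fewer keys are needed to come close to $\Ro$.

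\begin{thm}[All group sizes]\label{thm:uniform}
For $1/\Ksf\le\varepsilon\le1/10$,
\begin{align}
\Nsf\ge\frac{300}{\varepsilon^3}\Big(\frac{\Ksf}{\Ssf}\Big)^2\ln^2\frac{\Ksf}{\varepsilon\Usf}
\quad\Longrightarrow\quad \bar\rho(\Nsf)\le(1+5\varepsilon)\Ro .
\end{align}
If $\Nsf<\frac{\Ksf(\Ksf-\Usf)}{\Ssf(\Ssf-1)}$, then $\Rc^\star_{\Nsf}$ is empty.
\end{thm}

The next theorem resolves the tradeoff on the scale $(\Ksf/\Ssf)^2$. Write a real $d>0$ as $d=h+\theta$, with an integer $h\ge0$ and $\theta\in(0,1]$, and put
\begin{align}
\phi_d(r):=r^h(1-\theta+\theta r),\qquad \phi_0(r):=1.
\end{align}
For $\alpha\in(0,1)$ and $d>1-\alpha$, the function $\phi_d$ increases strictly on $[0,1]$ from a value below $\alpha$ to $1$. Hence $\phi_d(r)=\alpha$ has a unique root $r_d\in(0,1)$, which is continuous in $d$.

\begin{thm}[Large groups]\label{thm:large}
Let $\Ksf\to\infty$ with $\Usf/\Ksf\to\alpha\in(0,1)$, $\Ssf\to\infty$ and $\Ssf/\Ksf\to0$.
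\begin{itemize}
\item[(a)] Suppose $\Nsf\Ssf^2/\Ksf^2\to d<\infty$. If $d<1-\alpha$, then $\Rc^\star_{\Nsf}$ is eventually empty. If $d>1-\alpha$, then $\rho(\Nsf)\to1/r_d$.
\item[(b)] For every integer $d\ge1$ there is a sequence $\Nsf=(d+o(1))(\Ksf/\Ssf)^2$ along which the two sides of~\eqref{eq:sandwich} agree in the limit:
\begin{align}
\lim\rho(\Nsf)=\lim\bar\rho(\Nsf)=\alpha^{-1/d}.
\end{align}
\end{itemize}
\end{thm}

\begin{thm}[Fixed group size]\label{thm:fixed}
Fix $\Ssf\ge3$ and $\alpha\in(0,1)$. There are $c,C,d_0>0$, depending only on $\Ssf$ and $\alpha$, such that if $\Ksf\to\infty$, $\Usf/\Ksf\to\alpha$ and $\Nsf\Ssf^2/\Ksf^2\to d\in[d_0,\infty)$, then
\begin{align}
\frac{c}{\sqrt d}\le\liminf\big(\rho(\Nsf)-\Ro\big)\le\limsup\big(\bar\rho(\Nsf)-\Ro\big)\le\frac{C}{\sqrt d}.
\end{align}
\end{thm}

We add some comments on these results.
\begin{itemize}
\item For $\Ec=\binom{[\Ksf]}{\Ssf}$, symmetry gives a constant optimal solution of~\eqref{eq:LP}, whose value is $\Ro$. So~\eqref{eq:Ro} is one instance of Theorem~\ref{thm:pattern}(a).
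\item In the regime of Theorem~\ref{thm:large} we have $\Ro\to1$, and the scheme of~\cite{wan23} uses superpolynomially many keys. For $\alpha=1/2$, the budgets $d=1,2,7$ give optimal first-round rates of about $2$, $1.41$ and $1.10$, each with $\Rsf_2=1/\Usf$. The loss decays like $1/d$ for large groups, and like $1/\sqrt d$ for fixed $\Ssf\ge3$.
\item The schemes behind our bounds on $\bar\rho$ consume $\Ksf\Rsf_1\Lsf$ key symbols in total, and the scheme of~\cite{wan23} consumes $\Ksf\Ro\Lsf$. The total key length therefore grows only by the same factor as the first-round rate.
\item Unlike the region in Theorem~\ref{thm:wan}, $\Rc^\star(\Ec)$ need not be a quadrant. Let $\Ec$ be the edge set of a cycle, with $\Ksf\ge11$ odd and $\Usf=\Ksf-1$. Then $\Ec$ is admissible and all $\tau_k(\Ec)=1$, but $\Rsf_2=1/\Usf$ forces $\Rsf_1\ge\Usf/8$ (Appendix~\ref{app:cycle}). This is why the bounds on $\bar\rho$ need a separate construction.
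\end{itemize}

\section{Converse Proofs}
\label{sec:converse}
For $\Qc\subsetneq[\Ksf]$, the inputs $W_{\Qc}$ are independent of $\Sigma_{[\Ksf]}$. Thus~\eqref{eq:sec} with $\Uc_1=[\Ksf]$ gives
\begin{align}
I(W_{\Qc};X_{\Qc})\le I(W_{\Qc};\Sigma_{[\Ksf]})+I(W_{\Qc};X_{\Qc}|\Sigma_{[\Ksf]})=0. \label{eq:hidden}
\end{align}

\subsection{Converse of Theorems~\ref{thm:pattern} and~\ref{thm:uniform}}
{\it Admissibility.} We use a cut argument, as in~\cite{summation}. Suppose that a set $\Bc$ of at least $\Usf$ users splits into nonempty parts $\Bc_1,\Bc_2$ with no group meeting both. Let $M_i=(X_{\Bc_i},Y^{\Bc}_{\Bc_i})$. The pairs $(M_1,\Sigma_{\Bc_1})$ and $(M_2,\Sigma_{\Bc_2})$ are independent, so~\eqref{eq:dec} yields
\[
0=H(\Sigma_{\Bc}|M_1,M_2,\Sigma_{\Bc_2})=H(\Sigma_{\Bc_1}|M_1).
\]
The server thus learns $\Sigma_{\Bc_1}$, which is uniform and independent of $\Sigma_{\Bc}$. This contradicts~\eqref{eq:sec}.

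In an admissible pattern no user has $\Usf$ non-neighbors, so all degrees in $\Gamma(\Ec)$ are at least $\Ksf-\Usf$. Counting ordered adjacent pairs gives $\Nsf\Ssf(\Ssf-1)\ge\Ksf(\Ksf-\Usf)$. This proves the emptiness claims in Theorems~\ref{thm:uniform} and~\ref{thm:large}(a).

{\it Rates.} The bound on $\Rsf_2$ is Theorem~\ref{thm:zs}. For the first round we follow the chain rule argument of~\cite{wan23}, but keep one inequality for each survivor set instead of averaging. Fix $k$, list $\Ec_k$ as $\Vc_1,\ldots,\Vc_n$, and set
\[
x_{\Vc_i}:=\frac1{\Lsf}I(X_k;Z_{\Vc_i}|W_k,Z_{\Vc_1},\ldots,Z_{\Vc_{i-1}}).
\]
Then $\Lsf\sum_ix_{\Vc_i}\le H(X_k)$, so it suffices to show that $x$ is feasible in~\eqref{eq:LP}.

Fix $\Ac\in\binom{[\Ksf]\setminus\{k\}}{\Usf}$. Let $\Jc=\{i:\Vc_i\cap\Ac\neq\emptyset\}$ and $Z'=(Z_{\Vc_i}:i\in\Jc)$. By~\eqref{eq:dec} with $\Uc_1=\Ac\cup\{k\}$ and $\Uc_2=\Ac$, the input $W_k$ is determined by $X_k$ together with the inputs and keys of $\Ac$. Apart from $Z'$, those inputs and keys are independent of $(W_k,Z_k)$. Hence $H(W_k|X_k,Z')=0$. Using~\eqref{eq:hidden},
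\[
I(X_k;Z'|W_k)=I(X_k;Z',W_k)\ge I(X_k;W_k|Z')=\Lsf .
\]
On the other hand,
\[
I(X_k;Z'|W_k)=\sum_{i\in\Jc}\Big[H(Z_{\Vc_i})-H\big(Z_{\Vc_i}\,\big|\,X_k,W_k,(Z_{\Vc_j}:j\in\Jc,j<i)\big)\Big]\le\Lsf\sum_{i\in\Jc}x_{\Vc_i},
\]
since the keys and $W_k$ are independent and conditioning cannot increase entropy. So $x$ is feasible.

\subsection{Proof of Corollary~\ref{cor:all}}
There are finitely many patterns. It is therefore enough to show that if $\Ec$ is admissible, has groups of size at most $\Ssf$, and has $\tau_k(\Ec)\le\Ro$, then it includes every $\Ssf$-set containing $k$. Let $x$ be optimal in~\eqref{eq:LP}. Averaging over $\Ac$ gives
\[
1\le\sum_{\Vc\in\Ec_k}x_{\Vc}\,\pi_{\Ksf-1}(|\Vc|-1,\Usf)\le\tau_k(\Ec)/\Ro\le1 .
\]
Hence $\tau_k(\Ec)=\Ro$ and every constraint is tight. Since $\Ssf\le\Ksf-\Usf$, the function $\pi_{\Ksf-1}(b,\Usf)$ is strictly increasing for $0\le b\le\Ssf-1$, so $x$ is supported on groups of size $\Ssf$. Extend $x$ by zero to the missing $\Ssf$-sets. Taking complements in the tight constraints, we obtain
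\[
\sum_{\Fc\in\binom{\Qc}{\Ssf-1}}x_{\Fc\cup\{k\}}=\Ro-1\qquad\text{for all }\Qc\in\tbinom{[\Ksf]\setminus\{k\}}{\Ksf-1-\Usf}.
\]
Gottlieb's theorem~\cite{gottlieb} states that the inclusion matrix of the $a$-subsets against the $b$-subsets of an $n$-set has real rank $\binom na$ when $a\le b\le n-a$. Our hypothesis is this condition for $(n,a,b)=(\Ksf-1,\Ssf-1,\Ksf-1-\Usf)$. So the system has at most one solution. The positive constant $\Ro/\binom{\Ksf-1}{\Ssf-1}$ is a solution, and therefore no $\Ssf$-set containing $k$ is missing.

\subsection{Converse of Theorem~\ref{thm:large}}
Take an admissible pattern with at most $\Nsf$ groups of size at most $\Ssf$. For a user $k$, let $d_j$ be the number of groups containing both $k$ and $j$. By counting ordered pairs inside groups, we can choose $k$ with
\begin{align}
\bar d:=\frac1{\Ksf-1}\sum_{j\ne k}d_j\le\frac{\Nsf\Ssf(\Ssf-1)}{\Ksf(\Ksf-1)}. \label{eq:avg}
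\end{align}
In particular, $\bar d\le d+o(1)$.

Fix $r\in(r_d,1)$ and mark each group in $\Ec_k$ independently with probability $r$. Call $j\ne k$ \emph{confined} if all $d_j$ groups that it shares with $k$ are marked. Let $M$ be the number of confined users. The map $d\mapsto\phi_d(r)$ interpolates $r^d$ linearly between integers, so it is convex and decreasing. Jensen's inequality gives
\[
\EE M=\sum_{j\ne k}r^{d_j}\ge(\Ksf-1)\phi_{\bar d}(r)\ge(\phi_d(r)-o(1))\Ksf .
\]
The events that $j$ and $j'$ are confined are independent unless a group of $\Ec_k$ contains both users. For a given $j$ there are at most $\Ssf d_j$ such $j'$, and each covariance is at most $r^{d_j}$. Therefore
\[
\operatorname{Var}M\le\Ssf\sum_{j\neq k}d_jr^{d_j}\le\frac{\Ssf\Ksf}{1-r}=o(\Ksf^2).
\]
Since $\phi_d(r)>\alpha$, Chebyshev's inequality gives $\Pr(M\ge\Usf)\to1$, uniformly over the patterns.

Let $x$ be optimal in~\eqref{eq:LP}. When $M\ge\Usf$, the constraint for $\Usf$ confined users shows that the marked groups have total weight at least $1$. Their expected weight is $r\tau_k(\Ec)$, so $r\tau_k(\Ec)\ge1-o(1)$. By Theorem~\ref{thm:pattern}(a), letting $r\downarrow r_d$ proves $\liminf\rho(\Nsf)\ge1/r_d$. For integer $d$ we have $1/r_d=\alpha^{-1/d}$, which is the converse for part (b).

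\subsection{Converse of Theorem~\ref{thm:fixed}}
Put $s=\Ssf-1$ and $\delta=1-\alpha$. A uniformly random set of dropouts contains a given $s$-set with probability about $\delta^s$. For a sparse family of $s$-sets, correlated dropouts do better on every member at once.

\begin{lem}\label{lem:drop}
Fix $s\ge2$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for each fixed $d\ge1$, as $n\to\infty$ and $D/n\to\delta$. For every family of $s$-subsets of $[n]$ with average degree at most $d$, there is a random set $\Qc\subseteq[n]$ with $|\Qc|\le D$ such that every member $\Fc$ satisfies
\[
\Pr(\Fc\subseteq\Qc)\ge\delta^s+c/\sqrt d-o(1).
\]
The error term is uniform in the family and in $\Fc$.
\end{lem}
Gains of order $d^{-1/2}$ are known for cuts and bisections of graphs~\cite{shearer,alon} and for the positive discrepancy of hypergraphs~\cite{raty}. We need a version that allows arbitrary weights on the members. Appendix~\ref{app:drop} proves it by a local threshold rule in the spirit of~\cite{shearer,alon}.

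Take an admissible pattern whose groups, without loss of generality, have size exactly $\Ssf$. Choose $k$ as in~\eqref{eq:avg}; then $\bar d\le d$ for large $\Ksf$. Apply Lemma~\ref{lem:drop} to $\{\Vc\setminus\{k\}:\Vc\in\Ec_k\}$ with $n=\Ksf-1$ and $D=n-\Usf$. Some $\Usf$ users lie outside $\Qc\cup\{k\}$, and they meet no group $\Vc$ with $\Vc\setminus\{k\}\subseteq\Qc$. Taking the expectation of their constraint in~\eqref{eq:LP} gives
\[
1\le\tau_k(\Ec)\big(1-\delta^s-c/\sqrt d+o(1)\big).
\]
Now $\Ro\to1/(1-\delta^s)$, and $1/(a-y)\ge1/a+y$ for $0\le y<a\le1$. Hence $\liminf(\rho(\Nsf)-\Ro)\ge c/\sqrt d$.

\section{Achievability Proofs}
\label{sec:ach}
As in~\cite{zhaosun}, we may group input symbols into elements of an extension field, so the field can be taken as large as needed. Keys are uniform strings. A \emph{fresh} piece of a key is a segment disjoint from all segments assigned elsewhere. Each scheme below has two properties:
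\begin{itemize}
\item[(s1)] Given the inputs, $X_{[\Ksf]}$ is uniform.
\item[(s2)] Given the inputs and $X_{[\Ksf]}$, the law of $Y^{\Uc_1}_{\Uc_1}$ depends only on $X_{[\Ksf]}$ and $\Sigma_{\Uc_1}$.
\end{itemize}
The law of all the messages then depends on the inputs only through $\Sigma_{\Uc_1}$, which is~\eqref{eq:sec}.

We begin with a small instance of the main construction.

\begin{example}[$(\Ksf,\Usf,\Ssf)=(9,4,6)$]\label{ex:grid}\rm
Place the users on a $3\times3$ grid, and call its rows and columns \emph{blocks}. Give a key to each union of two rows and to each union of two columns. This uses $6$ of the $84$ possible groups. Every block and every user lie together in some group.

Let $\Lsf=4$. All users apply the same $6\times4$ matrix $\mathbf G$ to their inputs, which gives one symbol per block. User $k$ sends $X_k=\mathbf GW_k+P_k$, where each entry of $P_k$ is a fresh key symbol known to $k$ and to the corresponding block. User $j$ can compute the two entries of $\sum_{k\in\Uc_1}P_k$ that belong to its row and column, and it sends one combination of them. From this the server gets one linear equation in $\Sigma_{\Uc_1}$.

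If $u\le4$ users occupy $a$ rows and $b$ columns, then $ab\ge u$, so they meet $a+b\ge2\sqrt u\ge u$ blocks. By the proof of Lemma~\ref{lem:block} below, the coefficients can then be chosen so that any four equations are independent. The rates are $\Rsf_1=3/2=(\Ksf/\Usf)^{1/2}$ and $\Rsf_2=1/4$. \hfill$\square$
\end{example}

\subsection{A scheme with a common code}
Each reply in our scheme is a sum of coded masks, as in~\cite{zhaosun,lightsec}. We attach the code symbols to blocks rather than to groups. All users can then apply one code although they hold different keys, and their contributions to a reply add up without further alignment.

A \emph{block} is a subset of $[\Ksf]$, and a list of blocks may have repetitions. A pattern \emph{serves} a block $\Fc$ if, for every user $k$, some group contains $\Fc\cup\{k\}$.

\begin{lem}\label{lem:block}
Suppose that $\Ec$ serves the blocks $\Fc_1,\ldots,\Fc_m$, and that weights $w_i\ge0$ satisfy
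\begin{align}
\sum_{i:\Fc_i\cap\Ac\ne\emptyset}w_i\ge\frac{|\Ac|}{\Usf}\qquad\text{for all }\Ac\subseteq[\Ksf],\ |\Ac|\le\Usf. \label{eq:hall}
\end{align}
Then $(\sum_iw_i,1/\Usf)\in\Rc^\star(\Ec)$.
\end{lem}
\begin{proof}
Since $\Rc^\star(\Ec)$ is closed, we may round the weights up to rationals. Choose $\Lsf$ so that $\Lsf/\Usf$ and all $w_i\Lsf$ are integers. Take $n=\Lsf\sum_iw_i$ coordinates and allot $w_i\Lsf$ of them to $\Fc_i$. A user \emph{sees} the coordinates of the blocks that contain it.

{\it Coefficients.} We want an $n\times\Lsf$ matrix $\mathbf G$ and, for each user $j$, an $(\Lsf/\Usf)\times n$ matrix $\mathbf M_j$ that vanishes outside the columns seen by $j$. For each $\Ac\in\binom{[\Ksf]}{\Usf}$, the product $\mathbf M_{\Ac}\mathbf G$ should be invertible, where $\mathbf M_{\Ac}$ stacks the $\mathbf M_j$ with $j\in\Ac$.

Treat the free entries as variables and fix $\Ac$. Consider a set of rows of $\mathbf M_{\Ac}$, and let $\Ac'$ be the set of their owners. There are at most $|\Ac'|\Lsf/\Usf$ such rows, and by~\eqref{eq:hall} they have free entries in at least that many columns. Hall's theorem therefore matches the $\Lsf$ rows to distinct columns through free entries. Set the matched entries to $1$, the others to $0$, and $\mathbf G=\mathbf M_{\Ac}^{\rm T}$. Then $\mathbf M_{\Ac}\mathbf G$ is the identity, so $\det(\mathbf M_{\Ac}\mathbf G)$ is a nonzero polynomial. Over a large enough field, the product of these polynomials over all $\Ac$ is nonzero at some point. Fix such a point.

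{\it First round.} User $k$ sends $X_k=\mathbf GW_k+P_k$. The entries of $P_k$ allotted to $\Fc_i$ are fresh symbols of the key of a group containing $\Fc_i\cup\{k\}$. This gives (s1).

{\it Second round.} User $j$ sends $Y_j^{\Uc_1}=\mathbf M_j\sum_{k\in\Uc_1}P_k$. It can do so because it knows every $P_k$ on the coordinates that it sees. We have
\[
Y_j^{\Uc_1}=\mathbf M_j\sum_{k\in\Uc_1}X_k-\mathbf M_j\mathbf G\,\Sigma_{\Uc_1},
\]
which gives (s2). The replies of any $\Usf$-set $\Ac\subseteq\Uc_2$ reveal $\mathbf M_{\Ac}\mathbf G\,\Sigma_{\Uc_1}$, and hence $\Sigma_{\Uc_1}$.
\end{proof}

Random blocks may violate~\eqref{eq:hall} on small sets. The next lemma, proved in Appendix~\ref{app:repair}, shows that this is cheap to repair.

\begin{lem}\label{lem:repair}
Let $p>0$ and $0<\eta\le1/2$. Suppose that $\Ec$ serves $\Fc_1,\ldots,\Fc_m$ and all singletons, and that every $\Ac$ with $\eta\Usf<|\Ac|\le\Usf$ meets at least $pm|\Ac|/\Usf$ of the $\Fc_i$. Then $(1/p+\eta,1/\Usf)\in\Rc^\star(\Ec)$.
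\end{lem}

\subsection{Achievability of Theorem~\ref{thm:uniform}}
Set
\[
\Lambda=\ln\frac{\Ksf}{\varepsilon\Usf},\qquad g=1+\lfloor\varepsilon(\Ssf-1)\rfloor,\qquad s'=\Ssf-g,\qquad b=\min\Big\{s',\Big\lceil\frac{\Ksf}{\Usf}\ln\frac1\varepsilon\Big\rceil\Big\},
\]
and $p_0=\pi_{\Ksf}(b,\Usf)$. Then $\Lambda>2$, $g\ge\varepsilon\Ssf/2$, and $s'\ge(1-\varepsilon)(\Ssf-1)\ge\Ssf/3$. Also
\begin{align}
p_0\ge1-e^{-b\Usf/\Ksf}\ge\frac{b\Usf}{\Ksf+b\Usf}. \label{eq:p0}
\end{align}

We claim that $p_0\ge(1-\varepsilon)^2/\Ro$. If $b<s'$, then~\eqref{eq:p0} gives $p_0\ge1-\varepsilon$, which suffices. If $b=s'$, put $s=\Ssf-1$, so that $p_0\ge(1-\varepsilon)\pi_{\Ksf}(s,\Usf)$. Condition on whether the random $s$-set contains a given user outside the fixed $\Usf$-set. This gives
\[
\pi_{\Ksf}(s,\Usf)=\Big(1-\frac s{\Ksf}\Big)\pi_{\Ksf-1}(s,\Usf)+\frac s{\Ksf}\pi_{\Ksf-1}(s-1,\Usf)\ge\Big(1-\frac1{\Ksf}\Big)\pi_{\Ksf-1}(s,\Usf)\ge\frac{1-\varepsilon}{\Ro},
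\]
and the claim follows.

{\it Blocks.} Draw $m=\lceil4\Usf\Lambda/(\varepsilon^2p_0)\rceil$ independent uniform $b$-subsets of $[\Ksf]$. A set of size $u\in(\varepsilon\Usf,\Usf]$ meets at least $mp_0u/\Usf$ of them in expectation. By the Chernoff bound, it meets fewer than $(1-\varepsilon)mp_0u/\Usf$ with probability at most $e^{-2\Lambda u}$. There are at most $(e\Ksf/u)^u\le e^{(\Lambda+1)u}$ sets of size $u$, and $\sum_{u\ge1}e^{-(\Lambda-1)u}<1$. So some choice of blocks satisfies the counting hypothesis of Lemma~\ref{lem:repair} with $p=(1-\varepsilon)p_0$ and $\eta=\varepsilon$. Since $\varepsilon\le1/10$,
\[
1/p+\eta\le(1-\varepsilon)^{-3}\Ro+\varepsilon\le(1+5\varepsilon)\Ro .
\]

{\it Groups.} By~\eqref{eq:p0} and $b\Usf\le\Ksf(\Lambda+1)$,
\[
mb\le5\Lambda(\Ksf+b\Usf)/\varepsilon^2\le10\Ksf\Lambda^2/\varepsilon^2 .
\]
Add $\lceil\Ksf/b\rceil$ sets of size at most $b$ that cover $[\Ksf]$. The resulting $m'$ sets satisfy $m'b\le11\Ksf\Lambda^2/\varepsilon^2$. Merge them, $\lfloor s'/b\rfloor$ at a time, into bundles of at most $s'$ users. The number of bundles is at most $2m'b/s'+1\le67\Ksf\Lambda^2/(\varepsilon^2\Ssf)$. Separately, split $[\Ksf]$ into $\lceil\Ksf/g\rceil\le4\Ksf/(\varepsilon\Ssf)$ classes of at most $g$ users.

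Let the groups be all unions of one bundle and one class. There are at most $268\,\varepsilon^{-3}\Lambda^2(\Ksf/\Ssf)^2$ of them, each has at most $\Ssf$ users, and they serve all blocks and singletons. Lemma~\ref{lem:repair} completes the proof.

\subsection{Achievability of Theorem~\ref{thm:fixed}}
Let $s=\Ssf-1$ and $d>\Ssf^2$. Draw $m=\lfloor d\Ksf/(2\Ssf^2)\rfloor$ independent uniform $s$-subsets $\Fc_i$ of $[\Ksf]$. Take as groups all sets $\Fc_i\cup\{k\}$ and all pairs of users. For large $\Ksf$ their number is at most $m\Ksf+\Ksf^2/2\le\Nsf$.

Put $\psi(a)=1-(1-a)^s$ and $\gamma=\sqrt{\Ksf/m}$, so that $\gamma\to\Ssf\sqrt{2/d}$. A set $\Ac$ meets each block with probability at least $\psi(|\Ac|/\Ksf)$. By Hoeffding's inequality~\cite{hoeffding} and $2^{\Ksf}e^{-2\Ksf}<1$, we can fix the blocks so that every $\Ac$ meets at least a fraction $\psi(|\Ac|/\Ksf)-\gamma$ of them.

Let $a_0=\Usf/\Ksf$ and $\kappa=2\psi(a_0/2)-\psi(a_0)$. As $s\ge2$, the function $\psi$ is strictly concave, and $\kappa$ has a positive limit. Set $p=\psi(a_0)-\gamma$ and $\eta=\gamma/\kappa$. If $d_0$ is large, then eventually $p\ge\psi(a_0)/2$ and $\eta\le1/2$. The concave function $\psi(a)-\gamma-pa/a_0$ vanishes at $a_0$. At $\eta a_0$ it is at least
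\[
2\eta\psi(a_0/2)-\gamma-\eta\psi(a_0)=0 .
\]
It is therefore nonnegative on $[\eta a_0,a_0]$, and Lemma~\ref{lem:repair} gives
\[
\bar\rho(\Nsf)\le\frac1{\psi(a_0)-\gamma}+\frac\gamma\kappa=\frac1{\psi(a_0)}+O(d^{-1/2}).
\]
Both $1/\psi(a_0)$ and $\Ro$ tend to $1/\psi(\alpha)$, which proves the upper bound.

\subsection{Achievability of Theorem~\ref{thm:pattern}}
Let $\Ec$ be admissible. In each of the two schemes below, the rate of the other round is finite but may be large.

{\it Part (a).} The first round encrypts the pieces of an erasure code under different keys, an idea from broadcast encryption~\cite{krs}. Each user $k$ takes a rational optimal solution $x$ of~\eqref{eq:LP} and encodes $W_k$ with an MDS code of dimension $\Lsf$ and length $\tau_k(\Ec)\Lsf$. It allots $x_{\Vc}\Lsf$ code symbols to each $\Vc\in\Ec_k$, adds a fresh piece $P_{k,\Vc}$ of $Z_{\Vc}$ to them, and sends the result. Then (s1) holds and $H(X_k)=\tau_k(\Ec)\Lsf$.

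In the second round, the users do the following for every $\Ac\in\binom{\Uc_1}{\Usf}$. For $k\in\Uc_1\setminus\Ac$, the groups of $\Ec_k$ that meet $\Ac$ carry at least $\Lsf$ code symbols. So $W_k$ is a linear function of $X_k$ and of pieces $P_{k,\Vc}$, each of which is known to some member of $\Ac$. Assigning each piece to one such member, we can write
\[
\Sigma_{\Uc_1}=f_{\Ac}(X_{\Uc_1})+\sum_{j\in\Ac}y_{\Ac,j},
\]
where $f_{\Ac}$ is linear and $y_{\Ac,j}$ is a function of $(W_j,Z_j)$. Take an oriented spanning tree of the subgraph of $\Gamma(\Ec)$ induced by $\Ac$. Give each edge a fresh key piece of length $\Lsf$ known to both ends. User $j$ sends $y_{\Ac,j}$, plus the pieces on its outgoing edges, minus those on its incoming edges.

These messages add up to $\Sigma_{\Uc_1}-f_{\Ac}(X_{\Uc_1})$, so the server decodes from any $\Ac\subseteq\Uc_2$. The edge pieces map bijectively onto the zero-sum tuples indexed by $\Ac$. Hence, given the inputs and the first-round pads, the messages for $\Ac$ are uniform subject to their sum, and they are independent across $\Ac$. This gives (s2).

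{\it Part (b).} Fix linear maps $C_1,\ldots,C_{\Ksf}$ from $\Lsf$ symbols to $\Lsf/\Usf$ symbols, any $\Usf$ of which determine their argument. For every $\Bc$ with $|\Bc|\ge\Usf$ and every ordered pair of distinct $k,j\in\Bc$, choose a path $k=v_0,v_1,\ldots,v_\ell=j$ of $\Gamma(\Ec)$ inside $\Bc$. Put fresh key pieces $P_1,\ldots,P_\ell$ of length $\Lsf/\Usf$ on its edges, and write $P_{\Bc,k,j}$ for the last one.

In the first round, $k$ sends $C_j(W_k)+P_1$ and each inner vertex $v_i$ sends $P_{i+1}-P_i$. Given $W_k$, these messages are a bijective function of the pieces, so (s1) holds. Their sum is $C_j(W_k)+P_{\Bc,k,j}$. If $\Uc_1=\Bc$, user $j$ replies with
\[
C_j(W_j)-\sum_{k\in\Bc\setminus\{j\}}P_{\Bc,k,j}.
\]
This is $C_j(\Sigma_{\Bc})$ minus a linear function of $X_{\Bc}$. Decodability and (s2) follow, and $\Rsf_2=1/\Usf$.

\subsection{Achievability of Theorem~\ref{thm:large}}
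We generalize Example~\ref{ex:grid}. Rows and columns are replaced by random partitions, which satisfy an approximate form of the Loomis--Whitney inequality~\cite{lw}. Pairs of parallel lines are replaced by the sets of a covering design. The two lemmas are proved in Appendix~\ref{app:design}.

\begin{lem}\label{lem:part}
Fix $\ell\ge1$. Let $b\to\infty$, $b/\Ksf\to0$ and $v=\lceil\Ksf/b\rceil$. There are $\ell$ partitions of $[\Ksf]$, each into $v$ blocks of size at most $b$, such that uniformly over $\Ac\subseteq[\Ksf]$,
\[
\prod_{i=1}^{\ell}\sigma_i(\Ac)\ge\frac{|\Ac|}{\Ksf}-o(1),
\]
where $\sigma_i(\Ac)$ is the fraction of the blocks of partition $i$ that meet $\Ac$.
\end{lem}

Given a family of subsets of $[v]$, call two indices \emph{joined} if some member contains both.

\begin{lem}\label{lem:cover}
Fix $t\ge2$, $\theta\in(0,1]$ and $\gamma>0$. As $v\to\infty$, there is a family $\Cc_\theta$ of at most $(\theta+o(1))\frac{v^2}{t(t-1)}$ $t$-subsets of $[v]$ such that:
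\begin{itemize}
\item[(i)] every index is joined to at least $(\theta-o(1))v$ others, and to all others if $\theta=1$;
\item[(ii)] between any two disjoint sets of at least $\gamma v$ indices there is a joined pair.
\end{itemize}
\end{lem}

{\it The pattern.} Let $d=h+\theta>1-\alpha$. Fix $t\ge2$ and $\gamma=(d+\alpha-1)/2$. Apply Lemma~\ref{lem:part} with $\ell=h+1$ and $b=\lfloor\Ssf/t\rfloor$, so that $v\sim t\Ksf/\Ssf\to\infty$. For each of the first $h$ partitions and each $\Tc\in\Cc_1$, make the union of the blocks indexed by $\Tc$ a group. Do the same for the last partition with $\Cc_\theta$. Every group has at most $\Ssf$ users, and
\begin{align}
|\Ec|\le\Big(\frac{dt}{t-1}+o(1)\Big)\Big(\frac{\Ksf}{\Ssf}\Big)^2. \label{eq:count}
\end{align}

{\it Part (b).} Here $\theta=1$, so $\Ec$ serves all $dv$ blocks, and hence all singletons. Fix $\eta\in(0,1/2]$. By the AM--GM inequality, a set $\Ac$ with $\eta\Usf<|\Ac|\le\Usf$ meets a fraction
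\[
\frac1d\sum_{i=1}^d\sigma_i(\Ac)\ge(1-o(1))\Big(\frac{|\Ac|}{\Ksf}\Big)^{1/d}\ge(1-o(1))\,\alpha^{1/d}\,\frac{|\Ac|}{\Usf}
\]
of the blocks. Lemma~\ref{lem:repair} gives $(\alpha^{-1/d}+\eta+o(1),1/\Usf)\in\Rc^\star(\Ec)$. This holds for every fixed $t$ and $\eta$, so we may let $t\to\infty$ and $\eta\to0$ slowly enough with $\Ksf$. Then $\Nsf=\max\{|\Ec|,\lceil d\Ksf^2/\Ssf^2\rceil\}$ is $(d+o(1))(\Ksf/\Ssf)^2$, and $\limsup\bar\rho(\Nsf)\le\alpha^{-1/d}$.

{\it Part (a).} We first check that $\Ec$ is admissible for large $\Ksf$. If $h\ge1$, then $\Gamma(\Ec)$ is complete. Let $h=0$, so that $\theta=d$. By (i), users in the same block are adjacent, and each user has at most $(1-\theta+o(1))\Ksf$ non-neighbors. In the subgraph induced by at least $\Usf$ users, every component therefore has at least $(\alpha+\theta-1-o(1))\Ksf$ users, and so it meets at least $\gamma v$ blocks. Two different components would meet disjoint sets of blocks, and (ii) would give an edge between them. Hence there is only one component.

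We next bound $\tau_k(\Ec)$, with error terms uniform in $k$. Put $r=r_d$ and $z=1-\theta+\theta r$, so that $r^hz=\alpha$. By (i), we can select $\theta'v$ blocks of the last partition, with $\theta-o(1)\le\theta'\le\theta$, each of which lies in a group of $\Ec_k$. Every block of the first $h$ partitions also lies in such a group. Give weight $1/(zv)$ to each selected block, and weight $1/(rv)$ to each block of the first $h$ partitions. The total weight is
\begin{align}
\frac hr+\frac{\theta'}z\le\frac1r\Big(h+\frac{\theta r}{z}\Big). \label{eq:total}
\end{align}
Suppose that a $\Usf$-set $\Ac$ meets $yv$ selected blocks. Then $\sigma_{h+1}(\Ac)\le1-\theta'+y$. By Lemma~\ref{lem:part} and the AM--GM inequality,
\[
\sum_{i=1}^h\frac{\sigma_i(\Ac)}r+\frac{1-\theta'+y}{z}\ge(h+1)\Big(\frac{\alpha-o(1)}{r^hz}\Big)^{1/(h+1)}=h+1-o(1).
\]
The blocks that meet $\Ac$ thus have weight
\begin{align}
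\sum_{i=1}^h\frac{\sigma_i(\Ac)}r+\frac yz\ge h+\frac{\theta r}z-o(1). \label{eq:met}
\end{align}
Move the weight of each block to a group of $\Ec_k$ that contains it, and divide by the right side of~\eqref{eq:met}. The result is feasible in~\eqref{eq:LP}, so~\eqref{eq:total} gives $\tau_k(\Ec)\le1/r_d+o(1)$. By Theorem~\ref{thm:pattern}(a), this first-round rate is achievable.

Finally, suppose $\Nsf\Ssf^2/\Ksf^2\to d$. Run the construction with $d'\in(1-\alpha,d)$ and with $t$ so large that $d't/(t-1)<d$. By~\eqref{eq:count}, it eventually uses at most $\Nsf$ keys. Hence $\limsup\rho(\Nsf)\le1/r_{d'}$, and letting $d'\uparrow d$ completes the proof.

\section{Conclusions}
\label{sec:conclusion}
We determined feasibility and the smallest rate of each round for every pattern of uncoded groupwise keys. Attaining the capacity region of~\cite{wan23} exactly can require all $\binom{\Ksf}{\Ssf}$ keys. When $\Usf/\Ksf$ is bounded away from $0$ and $1$, approaching it within a fixed factor takes only $\Theta((\Ksf/\Ssf)^2)$ keys, and for $1\ll\Ssf\ll\Ksf$ we found the exact limiting tradeoff for the first round. We did not determine the full two-dimensional region of an arbitrary pattern. It also remains open whether the rate $1/r_d$ is compatible with $\Rsf_2=1/\Usf$ when $d$ is not an integer, and how many keys are needed against colluding users.

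\appendices
\section{Proof of Lemma~\ref{lem:drop}}
\label{app:drop}
Let $d_j$ be the number of members containing $j$, and call two points neighbors if a member contains both. Let $\Hc=\{j:d_j>2d/\delta\}$. Then $|\Hc|\le\delta n/2\le D$ for large $n$. Call $j$ \emph{huge} if $d_j>n^{1/3}$; at most $dn^{2/3}$ points are huge. Fix $\beta\in(\delta/2,\delta)$ and put $\lambda=\min\{\delta/2,1-\delta\}$.

{\it A preliminary set.} Label each point that is not huge as \emph{early} or \emph{late}, by independent fair coins. Given the labels, define $\Qc_0=\{j:I_j=1\}$ as follows. Huge points have $I_j=1$. For early points, the $I_j$ are independent Bernoulli$(\beta)$ variables.

Let $j$ be late, with $n_j$ early neighbors. If $n_j=0$, put $E_j=0$. Otherwise let $a_j$ be a mode of $\mathrm{Bin}(n_j-1,\beta)$, and let $E_j$ indicate that more than $a_j$ early neighbors of $j$ lie in $\Qc_0$. With an independent $\omega_j$ uniform on $[0,1]$, set
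\[
I_j=\mathbf 1\{\omega_j+\beta+\lambda(E_j-\EE E_j)\ge1\},
\]
where the expectation is conditional on the labels. Since $\beta\pm\lambda\in[0,1]$, the variable $I_j$ has mean $\beta$.

Given the labels, every $I_j$ is a nondecreasing function of the early indicators and the $\omega$'s. Harris's inequality~\cite{harris} states that nondecreasing functions of independent variables are nonnegatively correlated. Thus, for any labels, each member $\Fc$ lies in $\Qc_0$ with probability at least $\beta^s$. If $\Fc$ has a huge point, the probability is at least $\beta^{s-1}$.

{\it The gain.} Suppose that $\Fc$ has no huge point and contains some $j\notin\Hc$. With probability $2^{-s}$, the point $j$ is late and the rest of $\Fc$ is early. Fix such labels and pick $u\in\Fc\setminus\{j\}$, which is possible since $s\ge2$. By monotonicity,
\[
\EE[E_j\mid\Fc\setminus\{j\}\subseteq\Qc_0]-\EE E_j\ge\EE[E_j\mid I_u=1]-\EE E_j=(1-\beta)\Pr\big(\mathrm{Bin}(n_j-1,\beta)=a_j\big).
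\]
By Chebyshev's inequality, this binomial puts mass at least $3/4$ within $\sqrt{n_j}$ of its mean. That range has at most $3\sqrt{n_j}$ integers, so the mode has mass at least $1/(4\sqrt{n_j})$. For these labels,
\[
\Pr(\Fc\subseteq\Qc_0)\ge\beta^s+\frac{\beta^{s-1}\lambda(1-\beta)}{4\sqrt{n_j}},\qquad n_j\le\frac{2sd}{\delta}.
\]
Averaging over the labels, every member $\Fc\not\subseteq\Hc$, with or without a huge point, satisfies
\[
\Pr(\Fc\subseteq\Qc_0)\ge\beta^s+\frac{c_1}{\sqrt d},\qquad c_1:=\frac{2^{-s}(\delta/2)^{s-1}\lambda(1-\delta)}{4\sqrt{2s/\delta}} .
\]

{\it The size.} Given the labels, $\EE|\Qc_0|\le\beta n+dn^{2/3}$. The neighbor graph on the points that are not huge has maximum degree at most $sn^{1/3}$. Two indicators at distance more than $2$ in this graph are independent, so $\operatorname{Var}|\Qc_0|=O(n^{5/3})$. Since $\beta<\delta$, we get $\Pr(|\Qc_0|>D)=o(1)$. On that event, replace $\Qc_0$ by the empty set.

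{\it The final set.} Let $\Qc=\Hc$ with probability $\mu=c_1/(2\sqrt d)$, and $\Qc=\Qc_0$ otherwise. A member not contained in $\Hc$ lies in $\Qc$ with probability at least $\beta^s+2\mu-\mu-o(1)$. For a member contained in $\Hc$, the probability is at least $\mu+(1-\mu)\beta^s-o(1)$. Both are at least $\beta^s+c/\sqrt d-o(1)$ with $c=c_1(1-\delta^s)/2$. As $c$ does not depend on $\beta$, letting $\beta\uparrow\delta$ slowly with $n$ proves the lemma.

\section{Proof of Lemma~\ref{lem:repair}}
\label{app:repair}
Give each $\Fc_i$ weight $1/(pm)$. Let $w(\Ac)$ be the weight of the blocks that meet $\Ac$, and let $\Delta(\Ac)=|\Ac|/\Usf-w(\Ac)$. For disjoint sets, $\Delta(\Ac\cup\Ac')\ge\Delta(\Ac)+\Delta(\Ac')$. Let $\Jc$ maximize $\Delta$ among sets of size at most $\Usf$, with $\Jc=\emptyset$ if the maximum is $0$. By hypothesis, $|\Jc|\le\eta\Usf$.

Add the blocks $\{j\}$ for $j\in\Jc$, each with weight $1/\Usf$. The total weight is now at most $1/p+\eta$. Condition~\eqref{eq:hall} already holds when $|\Ac|>\eta\Usf$. If $|\Ac|\le\eta\Usf$, then $|\Ac\cup\Jc|\le\Usf$, and so
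\[
\Delta(\Ac\setminus\Jc)\le\Delta(\Ac\cup\Jc)-\Delta(\Jc)\le0 .
\]
The blocks that meet $\Ac$ then weigh at least $w(\Ac\setminus\Jc)+|\Ac\cap\Jc|/\Usf\ge|\Ac|/\Usf$. Lemma~\ref{lem:block} applies.

\section{Proofs of Lemmas~\ref{lem:part} and~\ref{lem:cover}}
\label{app:design}
{\it Lemma~\ref{lem:part}.} Take one partition into $v$ blocks of size at most $b$, and apply $\ell$ independent uniform permutations of $[\Ksf]$. Fix $\Tc_1,\ldots,\Tc_\ell\subseteq[v]$, and let $\Oc_i$ be the union of the blocks of partition $i$ indexed by $\Tc_i$. The $\Oc_i$ are independent uniform sets of fixed sizes, with $|\Oc_i|/\Ksf\le|\Tc_i|/v+b/\Ksf$.

Let $p_0=1$, $p_i=|\Oc_1\cap\cdots\cap\Oc_i|/\Ksf$ and $\zeta=\sqrt{\ell v/\Ksf}=o(1)$. Hoeffding's inequality for sampling without replacement~\cite{hoeffding} gives
\[
\Pr\big(p_i>p_{i-1}|\Oc_i|/\Ksf+\zeta\big)\le e^{-2\zeta^2\Ksf}=e^{-2\ell v}.
\]
Since $\ell\,2^{\ell v}e^{-2\ell v}<1$, some permutations avoid these events for all $i$ and all $\Tc_1,\ldots,\Tc_\ell$. For them,
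\[
p_\ell\le\prod_{i=1}^\ell\frac{|\Tc_i|}{v}+\frac{\ell b}{\Ksf}+\ell\zeta .
\]
Now let $\Tc_i$ index the blocks that meet $\Ac$. Then $\Ac\subseteq\bigcap_i\Oc_i$, so $|\Ac|/\Ksf\le p_\ell$, as required.

{\it Lemma~\ref{lem:cover}.} Erd\H{o}s and Hanani~\cite{eh} proved that, for fixed $t$, all pairs in $[v]$ can be covered by $(1+o(1))\binom v2/\binom t2$ sets of size $t$. Let $\Cc_1$ be such a cover. Obtain $\Cc_\theta$ by keeping each member independently with probability $\theta$. The size bound holds with probability $1-o(1)$ by Chebyshev's inequality.

For (i), fix an index $a$ and assign each $a'\neq a$ to one member of $\Cc_1$ containing both. Each member receives fewer than $t$ indices. By Hoeffding's inequality, fewer than $\theta(v-1)-v^{2/3}$ indices are assigned to kept members with probability at most $\exp(-2v^{1/3}/t)$. A union bound over $a$ gives (i) with probability $1-o(1)$.

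For (ii), at least $\gamma^2v^2/t^2$ members of $\Cc_1$ meet both of two given disjoint sets of size at least $\gamma v$. So (ii) fails with probability at most $4^v\exp(-\theta\gamma^2v^2/t^2)=o(1)$.

\section{The Cycle Pattern}
\label{app:cycle}
Let $\Qc$ consist of $m=\Usf/2$ consecutive users on the cycle, and let $O=(W_j,Z_j:j\notin\Qc)$. For $k\in\Qc$ we have $W_k=\Sigma_{[\Ksf]}-\Sigma_{[\Ksf]\setminus\{k\}}$. By~\eqref{eq:dec}, $W_{\Qc}$ is therefore determined by $O$, by $X_{\Qc}$, and by the replies of $\Qc$ for these $m+1$ choices of $\Uc_1$. There are $m+m(m-1)=m^2$ such replies. Using~\eqref{eq:hidden},
\[
m\Lsf-m^2\Rsf_2\Lsf\le I(W_{\Qc};X_{\Qc}|O)\le I(W_{\Qc},O;X_{\Qc})=I(O;X_{\Qc}|W_{\Qc})\le2\Rsf_1\Lsf .
\]
The last step holds because, given $W_{\Qc}$, the messages of the $m-2$ inner users of $\Qc$ are jointly independent of $O$. For $\Rsf_2=1/\Usf$ this gives $\Rsf_1\ge\Usf/8$.

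\end{document}
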